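# The Privacy of Discarded Samples in Filtered DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Modi, Balaji, Zhu, Kamath and Tian defend DP-SGD against membership inference by repeatedly discarding the $k$ highest-scoring training samples. Their filter preserves the composition bound $\varepsilon_{\rm ub}$, and by catching the canary it brings standard audits of the final model close to zero. We ask whether a sample gains any privacy by being discarded.

It can instead lose all the protection that came from hiding the trajectory. For mean estimation in the plane, with any fixed sampling rate, filtering period and $k$, we give a regime where the last iterate of DP-SGD has true privacy $\varepsilon^\star=0$, and switching the filter on raises this to $\varepsilon_{\rm ub}-o(1)$. The bound is attained by a canary that is discarded at the first opportunity, and the usual audit of that canary reports zero. We also give a repair. If the number of discarded samples is geometric with mean $k$, the composition bound still holds, and a discarded sample pays only for the steps before its removal, plus $\log\lceil\log_{k+1}(1/\delta)\rceil$. Up to an additive constant, this term is optimal among distributions of mean $k$ that discard something at least half of the time.

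## 1 Introduction

Differential privacy [DMNS06] limits how well an observer can tell a dataset $\mathcal D$ from $\mathcal D^c:=\mathcal D\cup\{c\}$, where $c$ is a *canary*. Following [MBZKT26], we distinguish three quantities at a failure probability $\delta$:
$$\varepsilon_{\rm lb}(\delta)\le\varepsilon^\star(\delta)\le\varepsilon_{\rm ub}(\delta).$$
The first is what a given family of audits detects, the second is the true privacy parameter, and the third comes from composition. For DP-SGD [ACG+16], the bound $\varepsilon_{\rm ub}$ holds even if every iterate is published. When only the last iterate is published and the loss is convex, $\varepsilon^\star$ can be far smaller [FMTT18, CYS21, AT22].

### 1.1 Motivation

The defense of [MBZKT26] scores each sample by a *sample signature*, by default the $\ell_\infty$ norm of its gradient. Every $m$ steps, it removes the $k$ samples with the highest scores. Neighboring datasets remain neighbors, so $\varepsilon_{\rm ub}$ is unchanged. In experiments the canary is usually removed and $\varepsilon_{\rm lb}$ drops sharply. That work leaves open whether the drop reflects a smaller $\varepsilon^\star$ or a weakness of the audits.

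A discarded sample contributes no further gradients, so one might expect its privacy loss to stop growing. However, it has used one of the $k$ slots, and another sample has survived in its place. This raises our question: *how much can the final model reveal about a sample that the filter has discarded?*

### 1.2 Our contributions

We answer the question for both fixed and random values of the *bandwidth* $k$.

- **With a fixed bandwidth, a discarded sample can be maximally exposed** (Theorem 1). We take the loss $\frac12\|\theta-x\|_2^2$, data in $[-1,1]^2$, and the default signature. Without the filter, the last iterate has $\varepsilon^\star=0$, in the worst case over datasets of the given size. With the filter and the same hyperparameters, $\varepsilon^\star=\varepsilon_{\rm ub}-o(1)$, where the limit of $\varepsilon_{\rm ub}$ can be any positive number. The canary attaining this takes part in at most $m$ gradient steps with high probability, and thresholding its loss certifies nothing.

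- **With a geometric bandwidth, discarding provably protects** (Theorem 2). For every loss and signature, the privacy cost of displacing other samples is at most $(\log j,(k+1)^{-j})$ for each integer $j\ge1$. This holds however long training runs, even with all iterates published. For $k=5$, it gives $(1.95,\ 3.6\cdot10^{-6})$. The worst-case bound $\varepsilon_{\rm ub}$ is unchanged. Theorem 3 gives a matching lower bound.

### 1.3 Discussion

**Why the filter leaks.** Two effects combine. First, removing the canary leaves one extra *proxy* sample in the dataset, which pulls on the model for the rest of training. Ordinarily, the curvature of the loss would erase most of this evidence. Second, the filter removes samples that the model is moving away from, and so reinforces that motion. We tune this feedback to cancel the curvature in one direction. The set of removed samples then acts as a memory that adds up the proxy's pull over the whole run.

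**Implications for auditing.** Our optimal audit never evaluates the model on the canary. Audits of rank-based filters should also examine the samples that a canary may have displaced.

**Scope.** Theorem 1 is asymptotic and uses a designed dataset. It does not measure leakage on the benchmarks of [MBZKT26], and it is consistent with their composition guarantee. Theorem 2 protects discarded samples. We do not claim that it restores hidden state amplification for retained ones.

### 1.4 Prior work

**Hidden state lower bounds.** Annamalai [Ann24] designs a nonconvex loss that writes the likelihood ratio of the trajectory into the last iterate. Linear losses [CGST24] and inserted gradients [CBP25] also give strong hidden state lower bounds. In those examples unfiltered DP-SGD already leaks, and the canary remains in training. In ours, DP-SGD leaks almost nothing, the canary is removed, and the defense causes the leakage.

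**Leakage through filtering.** Removing outliers can expose other samples [CJZ+22]. Filters that do not preserve neighbors can invalidate DP guarantees [DSC+24]. Empirical attacks also detect samples that were used only in pruning or curation [LWCW24, WJDB26]. We obtain the exact asymptotic leakage for a filter that does preserve neighbors. Filters that treat each sample separately [FZ21] cause no displacement, but do not control how many samples are removed.

**Random slice sizes.** Displacement is the "domino effect" described by Cohen, Lyu, Nelson, Sarlós and Stemmer [CLNSS23]. The idea of masking it with random slice sizes comes from that line of work, which goes back to [BNSV15]. Their theorem gives privacy $O(\varepsilon\log(1/\delta))$ when the data is seen only through $(\varepsilon,\delta)$-DP computations on the removed slices. In our setting the survivors are used indefinitely, and the observer may learn exactly which samples of $\mathcal D$ were removed. Our contribution there is the doubly logarithmic bound and its optimality. Charging a sample's influence to its chance of being removed also appears in [GLMRT10].

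## 2 Overview

### 2.1 Preliminaries

Laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(\mathcal E)\le e^\varepsilon Q(\mathcal E)+\delta$ and $Q(\mathcal E)\le e^\varepsilon P(\mathcal E)+\delta$ for all events $\mathcal E$. The pair $(P,Q)$ is *dominated* by $(P',Q')$ if
$$\sup_{\mathcal E}\,\{Q(\mathcal E)-\alpha P(\mathcal E)\}\le\sup_{\mathcal E}\,\{Q'(\mathcal E)-\alpha P'(\mathcal E)\}\quad\text{for all }\alpha>0 .$$
Taking complements shows that a dominated pair inherits $(\varepsilon,\delta)$-closeness. We use two known results.

**Fact 1** (Adaptive composition [DRS22, ZDW22]). *Suppose that for each $t\le T$ and each history, the conditional laws of the $t$-th outputs of two processes are dominated by $(P',Q')$. Then their joint laws are dominated by $(P'^{\otimes T},Q'^{\otimes T})$.*

**Fact 2** (Amplification by iteration [FMTT18]). *Apply the same $r$ nonexpansive maps, each followed by independent $\mathcal N(0,s^2I)$ noise, to two points at distance $\Delta$. The KL divergence between the final laws is at most $\Delta^2/(2rs^2)$.*

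### 2.2 Framework

We restate Algorithm 2 of [MBZKT26] for data with one class, where its two filtering scopes coincide.

> **Algorithm 1: Filtered DP-SGD.** Initially every sample is active and has stored score $0$. For $t=1,\dots,T$, with active set $A_t$:
>
> 1. Draw independent coins $b_{x,t}\sim\mathrm{Bern}(q)$ for all samples, and draw $Z_t\sim\mathcal N(0,I)$.
> 2. For each $x$ with $b_{x,t}=1$, replace its stored score by $f_{\theta_{t-1}}(x)$.
> 3. Set $\theta_t=\theta_{t-1}-\frac{\eta}{qn}\big(\sum_{x\in A_t}b_{x,t}\,\mathrm{clip}(\nabla\ell(\theta_{t-1};x),C)+\sigma CZ_t\big)$.
> 4. If $m\mid t$, *call the filter*: remove the $k$ active samples with the largest stored scores, or all of them if fewer remain.

Here $\mathrm{clip}(\cdot,C)$ projects onto the Euclidean ball of radius $C$. Copies of a point count as distinct samples, and ties are broken by a fixed order. Omitting Line 4 gives DP-SGD.

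### 2.3 Threat models

We compare $\mathcal D\in\mathcal S^n$ with $\mathcal D^c$ for $c\in\mathcal S$, where $\mathcal S$ is the sample space. Both runs use the public value $n$ in Line 3. Let $\varepsilon^\star(\delta)$ be the least $\varepsilon\ge0$ for which the two laws of $\theta_T$ are $(\varepsilon,\delta)$-close for all such pairs. This is the *hidden state, input space* model. In the *full state* model, the observer sees $\theta_1,\dots,\theta_T$.

Put $P_\sigma=\mathcal N(0,\sigma^2)$ and $Q_\sigma=(1-q)\mathcal N(0,\sigma^2)+q\,\mathcal N(1,\sigma^2)$. Let $\varepsilon_{\rm ub}(\delta)$ be the least $\varepsilon\ge0$ for which $P_\sigma^{\otimes T}$ and $Q_\sigma^{\otimes T}$ are $(\varepsilon,\delta)$-close.

The next lemma is a version of Corollary 1 of [MBZKT26]. We give a proof that covers random bandwidths and accounts for the dependence of stored scores on the secret coins.

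**Lemma 1.** *Suppose the bandwidths of the calls are drawn independently from a fixed law, possibly a point mass. Then the trajectories on $(\mathcal D,\mathcal D^c)$ are dominated by $(P_\sigma^{\otimes T},Q_\sigma^{\otimes T})$. In particular, $\varepsilon^\star\le\varepsilon_{\rm ub}$.*

*Proof.* In either run, let $A_t$ be the active set obtained by applying Lines 2 and 4 to $\mathcal D$ alone, with that run's iterates, coins and bandwidths. On $\mathcal D^c$, the true active set is $A_t$ together with at most one further sample $z_t$. This follows by induction: shared samples have the same scores, and deleting the top $K$ elements from two ordered lists that differ by one insertion leaves lists that differ by at most one insertion.

At step $t$, reveal the coins of $A_t$, the iterate, and any bandwidth drawn. The earlier revelations determine $A_t$. The sample $z_t$ may depend on unrevealed earlier coins, but its current coin is fresh. Condition on the earlier revelations and on the current coins of $A_t$. Up to a common affine map, $\theta_t$ then has law $\mathcal N(0,\sigma^2I)$ in the first run. In the second run, its law is a mixture over $\|g\|_2\le1$ of
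$$(1-q)\mathcal N(0,\sigma^2I)+q\,\mathcal N(g,\sigma^2I).$$
For fixed $g$, this pair is the image of $(P_\sigma,Q_\sigma)$ under $y\mapsto yg+\mathcal N(0,\sigma^2(I-gg^\top))$. Domination passes to mixtures by convexity, and Fact 1 finishes the proof. ∎

## 3 Leakage of Filtering with a Fixed Bandwidth

### 3.1 Setup

Fix $q\in(0,1]$, positive integers $m,k$, and $\mu>0$. Implied constants depend only on these, and $T$ is sufficiently large. Throughout this section,
$$\mathcal S=[-1,1]^2,\qquad \ell(\theta;x)=\tfrac12\|\theta-x\|_2^2,\qquad f_\theta(x)=\|\nabla\ell(\theta;x)\|_\infty,\qquad\theta_0=0,$$
$$\eta=T^{-3/4},\qquad\gamma=T^{-1/8},\qquad C=\sqrt{2+2\gamma},\qquad\sigma=q\sqrt T/\mu,\qquad n\ge T^2.$$
We first show that almost nothing leaks without the filter.

**Lemma 2.** *For all $\mathcal D\in\mathcal S^n$ and $c\in\mathcal S$, the last iterates of unfiltered DP-SGD on $\mathcal D$ and $\mathcal D^c$ have total variation distance $O(T^{-1/16})$.*

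*Proof.* The clipped gradient of $x$ is the gradient of a Huber function $H_x$, which is convex, $1$-smooth and $C$-Lipschitz. It equals $\ell(\theta;x)$ when $\|\theta-x\|_2\le C$, and it is at least $1+\gamma$ when $\|\theta-x\|_2\ge C$. Let $H=\frac1n\sum_{x\in\mathcal D}H_x$ and $\mathcal K=\{H\le1+\gamma/2\}$. At each point of the convex set $\mathcal K$, Markov's inequality shows that at least a $\gamma/4$ fraction of the samples are at distance less than $C$. So $H$ is $\gamma/4$-strongly convex on $\mathcal K$.

Exact gradient descent on $H$ is nonexpansive and keeps $H\le H(0)\le1$. In either run, a step differs from an exact gradient step by a vector of expected norm $\eta\cdot O(n^{-1/2}+\sigma/n)=O(\eta/T)$. The largest deviation from the exact trajectory therefore has expectation $O(\eta)$. Hence both runs stay in $\mathcal K$, except with probability $O(\eta/\gamma)=O(T^{-5/8})$.

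Couple the runs with the same coins and noise, and let $\Delta_t$ be the difference of their iterates. Then $\Delta_t=\Delta_{t-1}-\eta Y_t$, plus a canary term of conditional expected norm at most $\eta C/n$. Here $Y_t$ is the difference of the two normalized minibatch gradients over $\mathcal D$. Given a past in which both iterates lie in $\mathcal K$,
$$\mathbb E\langle Y_t,\Delta_{t-1}\rangle\ge\tfrac\gamma4\|\Delta_{t-1}\|_2^2,\qquad\mathbb E\|Y_t\|_2^2\le2\|\Delta_{t-1}\|_2^2 .$$
Since $\eta\le\gamma/8$, we get $\mathbb E\|\Delta_{t-1}-\eta Y_t\|_2\le(1-\eta\gamma/8)\|\Delta_{t-1}\|_2$. By induction,
$$\mathbb E\big[\|\Delta_t\|_2\,;\text{ both runs lie in }\mathcal K\text{ before time }t\big]\le\frac{8C}{\gamma n}.$$

Let $r=\lceil T^{7/8}\rceil$. Dropping the canary from the last $r$ steps costs at most $r/(2\sigma^2)$ in KL divergence. Once it is dropped, and given the coins, the two runs apply the same maps in those steps. These maps are nonexpansive because $\eta/q\le2$. Apply Fact 2 with $s=\eta\sigma C/(qn)$, and then Pinsker's inequality. The total variation distance is at most
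$$\frac{\sqrt r}{2\sigma}+\frac{4q}{\gamma\eta\sigma\sqrt r}+O(T^{-5/8})=O(T^{-1/16}).\qquad∎$$

### 3.2 Construction

Define
$$L=\lceil\log^2T\rceil,\quad J=\lceil\sqrt{\log T}\rceil,\quad t_0=mJ,\quad h=\eta T=T^{1/4},\quad\lambda=\eta\sqrt T L=T^{-1/4}L.$$
Also put $a=1-\gamma$ and $\tau=h(t_0-\frac12)$. Let $\kappa=1$ if $q<1$, and $\kappa=2$ if $q=1$. The dataset $\mathcal D\in\mathcal S^n$ has three parts.

- **Two ladders.** For $1\le j\le2kT$, *rung* $j$ of ladder 1 is $(a-\gamma j/n,\ a-\gamma-\gamma j/n)$. Ladder 2 is obtained by swapping the coordinates.
- **Proxies.** There are $\lceil\sqrt T\rceil$ copies of $\pi=(a-\gamma,\ -a-\kappa\tau/n)$.
- **Bulk.** The other samples all equal one point, chosen so that $\sum_{x\in\mathcal D}x=kJ\pi-T\mathbf 1$, where $\mathbf 1=(1,1)$. This point has norm $O(T/n)$.

The canary is any $c$ with $\|c\|_\infty=1$. We treat both runs together, writing $\iota=0$ for $\mathcal D$ and $\iota=1$ for $\mathcal D^c$. Superscripts denote coordinates or ladders. Define
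$$W_t=n\theta_t,\qquad G_t=\sum_{x\in A_t}x,\qquad M_t=\frac1q\sum_{x\in A_t}(b_{x,t}-q)x,\qquad\rho_t=\frac1{qn}\sum_{x\in A_t}b_{x,t}.$$
When no gradient is clipped, Line 3 reads
$$W_t=(1-\eta)W_{t-1}+\eta(G_t+\xi_t),\qquad\xi_t:=M_t+(1-\rho_t)W_{t-1}-\frac{C\sqrt T}{\mu}Z_t.\tag{1}$$

**The good event.** Let $\mathcal G$ be the event that all of the following hold.

- **(G1)** For all $t$, we have $\|M_t\|_\infty\le\sqrt TL/3$, $\ C\|Z_t\|_\infty/\mu\le L/3$, and $|1-\rho_t|\le L/T$.
- **(G2)** At every step, at least $k$ of the $L$ lowest-indexed active rungs of each ladder are sampled. No rung goes unsampled for $L$ consecutive steps.
- **(G3)** The canary, if present, is sampled by step $t_0$. If $q<1$, at least $kJ$ proxies are sampled at step 1 and at none of the steps $2,\dots,t_0$.

Then $\Pr[\mathcal G]=1-o(1)$. For (G1), apply Gaussian tail bounds and Hoeffding's inequality conditionally on the past, using $\sum_x\|x\|_2^2=O(T)$ and $|A_t|=n+O(T)$. Condition (G2) fails with probability $O(T^2)e^{-\Omega(L)}$. For (G3), note that $t_0\to\infty$, and that the number of suitable proxies is binomial with mean $T^{1/2-o(1)}$.

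We always have $\|G_t\|_\infty=O(T)$, since at most $kT$ samples are removed. On $\mathcal G$, induction in (1) gives
$$\|\xi_t\|_\infty\le\sqrt TL,\qquad\|W_t\|_\infty\le\max_r\|G_r\|_\infty+\sqrt TL=O(T).$$
In particular $\|\theta_t\|_\infty=O(1/T)$ at each stage of this induction, so no gradient is ever clipped.

Call $n(S-a)$ the *level* of a score $S$. On $\mathcal G$, scoring at an iterate $W/n$ gives level
$$-\gamma j-W^i\ \text{ for rung $j$ of ladder $i$},\qquad\kappa\tau+W^2\ \text{ for a proxy}.$$
Once scored, the canary ranks above all other samples. Bulk samples and unscored samples rank below every scored rung or proxy.

### 3.3 Analysis

The first step shows that the canary is exchanged for a proxy, which is never removed. Let $N_t^i$ be the number of rungs removed from ladder $i$ before step $t$.

**Lemma 3.** *On $\mathcal G$, the first $J$ calls remove exactly $kJ-\iota$ proxies, together with the canary if it is present. The canary is removed at the first call after it is scored. Later calls remove only rungs. If rung $j$ of ladder $i$ is removed at step $t$, then*
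$$j\le N_t^{i'}+\frac{W_{t-1}^{i'}-W_{t-1}^i}{\gamma}+L+1\qquad\text{for both }i'\in\{1,2\}.\tag{2}$$

*Proof.* Suppose the calls before step $t$ behave as stated. For $r\le t$, write
$$G_r=-T\mathbf 1+R_r-\Lambda_r,\tag{3}$$
where $\Lambda_r$ is the sum of the rungs removed before step $r$. Then $\|R_r\|_\infty\le kJ+1$, and $R_r=\iota\pi$ when $r>t_0$. With $\varphi(r)=T(1-(1-\eta)^r)$, equation (1) gives
$$W_r=-\varphi(r)\mathbf 1-\sum_{u=0}^{r-1}\eta(1-\eta)^u\Lambda_{r-u}+\sum_{u=0}^{r-1}\eta(1-\eta)^u(R_{r-u}+\xi_{r-u}).$$
Each coordinate of the first sum is nonnegative and nondecreasing in $r$, and vanishes for $r\le t_0$. Each coordinate of the second sum is an exponential average of terms bounded by $2\sqrt TL$, so it changes by at most $4\lambda$ per step. Also $\varphi(r)\ge r/2$ on $[0,T]$, by concavity. Thus for $u\le r<t$,
$$W_r^i\le W_u^i+4\lambda(r-u),\qquad W_r^i\le-\varphi(r)+4\lambda r\le0.\tag{4}$$
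If $r\le t_0$, then $\varphi(r)\le hr$ also gives $W_r^i\ge-(h+4\lambda)r$.

*A call at step $t\le t_0$.* Every rung has stored level at most $(h+4\lambda)(t_0-1)<\tau$. At least $k$ active proxies have stored level at least $\tau$. For $q<1$, this follows from (G3), because a proxy scored only at step 1 has level exactly $\tau$. For $q=1$, every proxy has level at least $2\tau-(h+4\lambda)(t_0-1)>\tau$. So only proxies and the canary can be removed, and the canary is removed if it has been scored. By (G3), this happens by step $t_0$.

*A call at step $t>t_0$.* We have
$$\varphi(r)-(4\lambda+\gamma k)r-\gamma L>\tau\qquad\text{for }t_0\le r\le T.\tag{5}$$
Indeed, the left side is concave in $r$, equals $ht_0-o(1)$ at $t_0$, and equals $(1-o(1))T$ at $T$. By (G2), each ladder $i'$ has $k$ freshly scored active rungs of level at least
$$-\gamma(N_t^{i'}+L)-W_{t-1}^{i'}.\tag{6}$$
This exceeds $\tau$, by (4), (5) and $N_t^{i'}\le k(t-1)$. Every proxy has stored level at most $\tau$. For $q<1$, this follows from $W_r^2\le0$. For $q=1$, the score is fresh and $W_{t-1}^2<-\tau$. Hence only rungs are removed, and each removed rung has stored level at least (6).

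By (G2), a removed rung was scored within the last $L$ steps. By (4), its stored level is at most $-\gamma j-W_{t-1}^i+4\lambda L$. Comparing this with (6), and using $4\lambda L\le\gamma$, proves (2). ∎

The second step shows that the ladders cancel the curvature in the direction $(1,-1)$. Write
$$d(x)=x^1-x^2,\qquad w_t=d(W_t),\qquad e_t=N_t^2-N_t^1-w_{t-1}/\gamma .$$
Rungs of ladder 1 have $d=\gamma$, and rungs of ladder 2 have $d=-\gamma$. So on $\mathcal G$, equations (1) and (3) give
$$w_t-w_{t-1}=\eta\big(\gamma e_t+d(R_t)+d(\xi_t)\big).\tag{7}$$
The restoring force $-w_{t-1}$ has been replaced by $\gamma e_t$, which we now show is negligible.

**Lemma 4.** *On $\mathcal G$, we have $|e_t|\le4L$ and $|w_t-w_{t-1}|\le3\lambda$ for all $t\le T$.*

*Proof.* By (7), the first bound at step $t$ implies the second. Suppose $t$ is the first step with $|e_t|>4L$. The argument is symmetric in the ladders, so assume $e_t>4L$.

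Before step $t$, the quantity $w/\gamma$ changes by at most $3\lambda/\gamma\le k/m$ per step. No rung is removed in the first $t_0$ steps, and $\lambda t_0/\gamma=o(1)$. Hence $e_r=o(1)$ for $r\le t_0+1$. Let $u<t$ be the last step with $e_u\le L+1$. Then $u>t_0$ and $e_{u+1}\le L+1+2k$.

Put $j^*=N_{u+1}^2+L+1$. By (2) with $i=i'=2$, every rung removed from ladder 2 before step $u+1$ has index at most $j^*$. By (2) with $i=2$ and $i'=1$, a rung removed from ladder 2 at a step $r$ with $u<r<t$ has index at most
$$N_r^2-e_r+L+1<N_r^2.$$
As long as all indices removed from ladder 2 are at most $j^*$, we have $N_r^2\le j^*$. By induction, this remains true up to step $t$. So ladder 2 loses at most $L+1$ rungs during steps $u+1,\dots,t-1$.

These $v=t-1-u$ steps remove at least $kv/m-k$ rungs in total. Therefore $N^2-N^1$ increases by at most $2(L+1)-kv/m+k$, while $w/\gamma$ changes by at most $kv/m$. It follows that
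$$e_t\le e_{u+1}+2(L+1)+k\le3L+3+3k\le4L,$$
a contradiction. ∎

We now combine the lemmas. Let $\varepsilon_\mu(\delta)$ be the least $\varepsilon\ge0$ for which $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ are $(\varepsilon,\delta)$-close.

**Theorem 1.** *Fix $\delta\in(0,1)$, and let $T\to\infty$ in the setting of Section 3.1.*

1. *Unfiltered DP-SGD has $\varepsilon^\star(\delta)=0$ for all large $T$.*
2. *For Algorithm 1, both $\varepsilon^\star(\delta)$ and $\varepsilon_{\rm ub}(\delta)$ tend to $\varepsilon_\mu(\delta)$. More precisely, take $\mathcal D$ from Section 3.2 and any $c$ with $\|c\|_\infty=1$. With probability $1-o(1)$, the canary is removed at the first call after it is scored. Nevertheless,*
$$\frac{\mu n}{2T^{1/4}}\big(\theta_T^1-\theta_T^2\big)$$
*converges in law to $\mathcal N(0,1)$ on $\mathcal D$, and to $\mathcal N(\mu,1)$ on $\mathcal D^c$.*
3. *For this $\mathcal D$ and $c=(1,1)$, tests that threshold $\ell(\theta_T;c)$ have advantage $o(1)$, uniformly in the threshold. For large $T$, they therefore certify no positive $\varepsilon_{\rm lb}(\delta)$.*

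*Proof.* Part 1 follows from Lemma 2.

For Part 2, sum (7). On $\mathcal G$,
$$\frac{w_T}{h}=\frac1T\sum_{t=1}^T\big(\gamma e_t+(1-\rho_t)w_{t-1}+d(R_t)+d(M_t)\big)-\frac{C}{\mu\sqrt T}\sum_{t=1}^Td(Z_t).$$
By Lemma 4 and (G1), the first two terms in the average are at most $4\gamma L$ and $3\lambda L$ in absolute value. Both bounds tend to zero. The third term averages to $2\iota+o(1)$, because $d(\pi)\to2$. The $d(M_t)$ are martingale differences, and their average has unconditional variance at most
$$\frac1{qT}\sum_{x\in\mathcal D^c}d(x)^2=O(\gamma^2+T^{-1/2}).$$
The final term is a centered Gaussian with variance $2C^2/\mu^2\to4/\mu^2$. Hence $\mu w_T/(2h)$ converges in law to $\mathcal N(\iota\mu,1)$. Threshold tests are optimal for these Gaussians, so $\liminf\varepsilon^\star(\delta)\ge\varepsilon_\mu(\delta)$.

By Lemma 1, it remains to check the standard limit $\varepsilon_{\rm ub}(\delta)\to\varepsilon_\mu(\delta)$. Under $P_\sigma^{\otimes T}$, the likelihood ratio is $X=\prod_t(1+Y_t)$, where the $Y_t$ are i.i.d. and centered, with
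$$\mathbb EY_t^2=q^2(e^{1/\sigma^2}-1)\sim\mu^2/T,\qquad\mathbb E|Y_t|^3=O(T^{-3/2}).$$
Thus $\log X$ converges in law to $\mathcal N(-\mu^2/2,\mu^2)$. The least admissible $\delta$ at a given $\varepsilon$ is
$$\max\{1-\mathbb E\min(X,e^\varepsilon),\ \mathbb E(1-e^\varepsilon X)_+\}.$$
The integrands are bounded and continuous, so this converges to its Gaussian counterpart. That counterpart is continuous and strictly decreasing in $\varepsilon$, which gives the limit.

For Part 3, write $s(x)=x^1+x^2$ and $\omega_t=\eta(1-\eta)^{T-t}$. On $\mathcal G$,
$$n\big(1-\ell(\theta_T;c)\big)=s(W_T)-\frac{\|W_T\|_2^2}{2n}=\sum_t\omega_t\big(s(G_t)+s(\xi_t)\big)+O(1).$$
Every rung has $s=2a-\gamma+O(1/T)$. By Lemma 3, $N_t^1+N_t^2$ takes the same deterministic value in both runs. So the displayed quantity equals a deterministic number independent of $\iota$, plus $O(L)$, plus the martingale sum
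$$V=\sum_t\omega_t\,s\big(M_t-C\sqrt TZ_t/\mu\big).$$
On $\mathcal G$, we have $\sum_{x\in A_t}s(x)^2=4(4kT-kt/m)+o(T)$, uniformly in $t$. The weights $\omega_t^2$ sum to $(1+o(1))\eta/2$ and concentrate on $t=(1-o(1))T$. The total conditional variance of $T^{-1/8}V$ therefore converges in probability to
$$\frac{2(1-q)}{q}\Big(4k-\frac km\Big)+\frac2{\mu^2}>0.$$
The fourth moments of its increments sum to $O(T^{3/2}\eta^3)=o(1)$. By the martingale central limit theorem, $T^{-1/8}V$ has the same nondegenerate Gaussian limit in both runs. Convergence to a continuous distribution function is uniform, which proves Part 3. ∎

## 4 Privacy of Filtering with a Random Bandwidth

### 4.1 Geometric bandwidths

We return to arbitrary losses, signatures and hyperparameters, in the full state model. Let $p=1/(k+1)$, and replace Line 4 by the following rule.

> **Geometric filter.** If $m\mid t$, visit the active samples in decreasing order of stored score. At each one, with probability $p$ keep it and end the call. Otherwise remove it and continue.

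The bandwidth is now geometric on $\{0,1,\dots\}$ with mean $k$, so Lemma 1 still gives $\varepsilon_{\rm ub}$. Call the canary *silent after step $t$* if, at every later step, it is inactive or has zero gradient.

**Theorem 2.** *Let $P,Q$ be the laws of the trajectory on $\mathcal D,\mathcal D^c$ under the geometric filter. Suppose the canary is silent after step $t$ with probability at least $1-\beta$, and that $P_\sigma^{\otimes t},Q_\sigma^{\otimes t}$ are $(\varepsilon,\delta)$-close. Then for all events $\mathcal E$ and integers $j\ge1$,*
$$Q(\mathcal E)\le j\big(e^\varepsilon P(\mathcal E)+\delta\big)+(k+1)^{-j}+\beta,$$
$$P(\mathcal E)\le\big(1+\tfrac1k\big)e^\varepsilon\big(Q(\mathcal E)+\beta\big)+\delta .$$

*Proof.* Say that the canary *blocks* a call if it is visited and kept. Each visit either removes it or produces a block. So it blocks at least $j$ times with probability at most $p^j$.

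At a given call, let $Y$ be the number of samples of $\mathcal D$ that are removed. Let $r$ be the rank of the canary, if it is active. Say that the call *reaches* the active canary if $Y\ge r-1$. A *path* consists of all Poisson coins, all iterates, and all values of $Y$.

For $i\ge0$, define a process $Q_i$ on $\mathcal D^c$ as follows. The geometric filter is applied to the samples of $\mathcal D$ alone. The canary is sampled, scored and used as usual, and it is deleted at the $(i+1)$-st call that reaches it. We claim that, as measures on paths,
$$Q(\,\cdot\,,\text{ exactly }i\text{ blocks})\le Q_i,\qquad Q(\,\cdot\,,\text{ no blocks})\ge(1-p)Q_0.\tag{8}$$

On a path with exactly $i$ blocks, the canary survives the first $i$ calls that reach it, and it is removed at the next such call, if there is one. Its history is thus the same as under $Q_i$, and so are the conditional laws of the coins and iterates. It remains to compare the factors contributed by the calls. If $n'$ samples of $\mathcal D$ are active, then $Q_i$ gives the outcome $Y=y$ probability $g(y)$, where $g(y)=p(1-p)^y$ for $y<n'$ and $g(n')=(1-p)^{n'}$. The corresponding factor under $Q$ is:

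- $g(y)$, if the canary is inactive or is not reached;
- $(1-p)g(y)$, if the canary is reached and removed;
- $p(1-p)^{r-1}\le g(y)$, if the canary blocks, in which case $y=r-1$.

The second case occurs at most once. This proves (8).

Let $\widetilde Q_i$ be $Q_i$ with the canary's gradient set to zero after step $t$. The two measures agree on paths where the canary is silent after step $t$. Under $\widetilde Q_i$, the canary displaces nothing and affects only the first $t$ updates. The proof of Lemma 1, with $c$ as the extra sample, shows that the trajectories under $P$ and $\widetilde Q_i$ are $(\varepsilon,\delta)$-close. By (8),
$$Q(\mathcal E)\le p^j+\beta+\sum_{i<j}\widetilde Q_i(\mathcal E)\le p^j+\beta+j\big(e^\varepsilon P(\mathcal E)+\delta\big).$$
In the other direction, $P(\mathcal E)\le e^\varepsilon\widetilde Q_0(\mathcal E)+\delta$, and (8) gives
$$\widetilde Q_0(\mathcal E)\le Q_0(\mathcal E)+Q_0(\text{not silent after }t)\le\frac{Q(\mathcal E)+\beta}{1-p}.\qquad∎$$

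Neither bound depends on $T$. For example, take $j=1$ and $\varepsilon=0$ in the regime of Section 3. Any canary removed within $o(T)$ steps with probability $1-o(1)$ then has membership advantage at most $1/(k+1)+o(1)$. With a fixed bandwidth, Theorem 1 gives advantage $2\Phi(\mu/2)-1-o(1)$, where $\Phi$ is the Gaussian distribution function. This is arbitrarily close to $1$ for large $\mu$.

### 4.2 Optimality

A canary whose gradient is identically zero isolates the cost of displacement. For such a canary, Theorem 2 applies with $t=\varepsilon=\delta=\beta=0$. It gives $(\log j,(k+1)^{-j})$-closeness for every $j\ge1$, where for $j=1$ the reverse direction follows by taking complements. The cost at failure probability $\delta$ is therefore at most $\log\lceil\log_{k+1}(1/\delta)\rceil$. No other distribution does substantially better.

**Theorem 3.** *Suppose the bandwidths are i.i.d. from a law $\nu$ with mean at most $k$ and $\nu(0)\le\frac12$. Let $\varepsilon\ge0$ and $\delta<(64k)^{-17e^\varepsilon}$. Then there is an instance whose canary has identically zero gradient, and whose last iterates are not $(\varepsilon,\delta)$-close. Consequently, any guarantee for all such instances requires*
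$$\varepsilon\ge\log\log_{k+1}(1/\delta)-O(1),$$
*where the implied constant is absolute.*

*Proof.* By Markov's inequality, $\nu(\{1,\dots,4k\})\ge\frac14$. The values $r\ge1$ with $\nu(r)<\nu(r-1)/8$ have total mass at most $\frac18$. So some $r\ge1$ satisfies
$$u:=\nu(r)\ge\frac1{32k},\qquad v:=\nu(r-1)\le8u.$$
Put $z=v/u$ and $N=\max\{1,\lceil2e^\varepsilon z\rceil\}$.

Take $q=m=C=\eta=1$, $T=N+1$, $\theta_0=0$, and linear losses on $\mathbb R^{N+1}$, with basis $\mathbf e_0,\dots,\mathbf e_N$. For $1\le i\le N$, group $i$ consists of $r$ distinct samples with gradient $-\mathbf e_i$. Add one clock sample with gradient $-\mathbf e_0$, and many padding samples with zero gradient.

The signature reads the step number by rounding the zeroth coordinate of $n\theta$. At step $i\le N$, it ranks the samples in this order: $r-1$ members of group $i$, the canary, the last member of group $i$, the padding, and everything else. Take the padding large and $\sigma$ small. Then, with probability arbitrarily close to $1$, the padding is never exhausted, the clock is always read correctly, and coordinate $i$ of $\theta_T$ reveals how many members of group $i$ were removed.

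Consider the event that exactly $r-1$ members of each group are removed. Up to an arbitrarily small error, its probability on $\mathcal D$ is $v^N$. On $\mathcal D^c$ its probability is $v^N+Nuv^{N-1}$, since any one of the $N$ calls may instead have bandwidth $r$ and also remove the canary. With the convention $0^0=1$,
$$v^N+Nuv^{N-1}-e^\varepsilon v^N\ \ge\ \frac u2\,v^{N-1}\ \ge\ \frac u2\,(z^zu^z)^{2e^\varepsilon}\ \ge\ \Big(\frac u2\Big)^{17e^\varepsilon}\ >\ \delta .$$
Here we used $e^\varepsilon v\le Nu/2$, then $N-1\le2e^\varepsilon z$, and then $z^z\ge\frac12$ and $z\le8$. The last claim of the theorem follows from $\log(64k)\le7\log(k+1)$. ∎
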